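# An Exact Convergence Criterion for Asynchronous Message Passing and Application to Distributed Optimization under Markov Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constant-step convergence proofs for randomized coordinate fixed-point iterations assume independent and identically distributed (i.i.d.) activations. We determine exactly how far this assumption can be relaxed within the class of stationary ergodic sequences. For nonexpansive message passing on any connected graph, convergence holds for all problems if and only if Kac's cycle formula remains true conditionally on the causal past of each agent. When it does not, some strict contraction makes the iterates diverge exponentially, however small the step size. Every irreducible Markov chain on the agents satisfies the criterion. Consequently, the asynchronous primal-dual algorithm of Bianchi, Hachem and Iutzeler solves nonsmooth convex problems under arbitrary Markov activations, with unchanged step sizes. We also find the exact criterion for operators with no network structure. With one active block per iteration, it admits only i.i.d. sequences.

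## I. Introduction

Let $\mathcal H=\mathcal H_1\times\dots\times\mathcal H_N$ be a product of Euclidean spaces, and let $\mathsf T$ be a nonexpansive operator on $\mathcal H$ with a fixed point. Given $\eta\in(0,1)$ and random subsets $\xi^k$ of $V=\{1,\dots,N\}$, the coordinate Krasnosel'skii–Mann iteration reads

$$x_n^k=x_n^{k-1}+\eta\,\mathbf 1_{n\in\xi^k}\,(\mathsf T_nx^{k-1}-x_n^{k-1}).\tag{1}$$

It converges almost surely (a.s.) when the $\xi^k$ are i.i.d. and every block has a positive probability of being selected [1]–[3]. From this result, Bianchi, Hachem and Iutzeler [1] derived the Distributed Asynchronous Primal Dual algorithm (DAPD), by which $N$ networked agents solve

$$\min_{x\in\mathcal X}\ \sum_{n=1}^N f_n(x)+g_n(x).\tag{2}$$

Their aim was to do without a central scheduler. Without one, however, the activations need not be independent. Agents may pass a token, take turns, or work in bursts. This paper asks which activation sequences are admissible, and gives three results.

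1. We consider *message-passing* iterations, in which an active agent applies a nonexpansive map to its incoming messages and its internal state. For every connected graph and every stationary ergodic activation sequence, we give a necessary and sufficient condition for all such iterations to converge (Theorem 1). The condition says that the sender of a message cannot improve on the unconditional estimate of the mean number of times it will be read.

2. We solve the same problem for the general iteration (1) (Theorem 2). With one active block at a time, independence is necessary. In both theorems, divergence already occurs for the alternating direction method of multipliers (ADMM) on smooth, strongly convex problems with linear constraints.

3. We show that DAPD is a message-passing iteration. It therefore converges under every irreducible Markov chain, without strong convexity and with the step sizes of [1] (Theorem 3). By Theorem 2, this cannot follow from averagedness alone, which is the property used in [1].

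Independent selection is also assumed in the analyses with delays [4], [5]. For cyclic and shuffled orders, Chow, Wu and Yin [6] prove convergence of (1) with vanishing steps, or with a constant step depending on a strong monotonicity modulus. Zhang and Heusdens [7] analyze the primal-dual method of multipliers under a fixed cyclic order. Markov activations have been studied for other variants of ADMM, with smooth and strongly convex costs in [8] and with smooth local costs in [9]. These works give sufficient conditions for particular schedules. The classical theory of asynchronous iterations [10] asks the complementary question of which operators tolerate every schedule.

Several of our tools are borrowed. The message variables used for DAPD extend those used for distributed ADMM in [11], [12]. The causal order and the idea of time stamps are Lamport's [13]. The cycle formula for Markov chains can be found in [14, Ch. 2], and Lemma 2 is a form of the exchange formula of Palm calculus [15]. Lemma 3 adapts arguments on products of projections [16], [17].

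Section II states the criterion for message passing, Section III treats general operators, and Section IV deals with DAPD. The longer proofs are in the Appendix.

## II. Message-Passing Iterations

### A. Problem statement

**Assumption 1.** The undirected graph $G=(V,E)$ is connected, has $N\ge2$ nodes, and has no self-loops.

**Assumption 2.** The sequence $(\xi^k)_{k\in\mathbb Z}$ of nonempty subsets of $V$ is stationary and ergodic, and $p_n=\mathbb P(n\in\xi^0)>0$ for every $n$.

We write $m\sim n$ for neighbors. We denote by $d_n$ the degree of $n$, and set $\mathcal N_n=\{n\}\cup\{m:m\sim n\}$ and $\nu_n=d_n+1$.

For $m\in\mathcal N_n$, a *register* $z_{nm}$ in a Euclidean space $\mathcal H_{nm}$ is written by agent $n$ and read by agent $m$. The register $z_{nn}$ is the internal state of $n$. Each agent has a nonexpansive map

$$\mathsf R_n:\prod_{m\in\mathcal N_n}\mathcal H_{mn}\to\prod_{m\in\mathcal N_n}\mathcal H_{nm}.$$

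Let $(\mathsf Tz)_{nm}$ be component $m$ of $\mathsf R_n((z_{ln})_{l\in\mathcal N_n})$. The operator $\mathsf T$ is nonexpansive. Given relaxations $\eta_{nm}\in(0,1)$, the *message-passing iteration* is

$$z^k_{nm}=z^{k-1}_{nm}+\eta_{nm}\mathbf 1_{n\in\xi^k}\big((\mathsf Tz^{k-1})_{nm}-z^{k-1}_{nm}\big).\tag{3}$$

As in [1], communications are instantaneous.

### B. Wake-ups and views

A *wake-up* of $n$ is a pair $v=(n,k)$ with $n\in\xi^k$. It has one *parent* for each $m\in\mathcal N_n$, namely the last wake-up of $m$ strictly before $k$. Draw an arrow from each parent to $v$. We write $u\prec v$, and call $u$ an ancestor of $v$, if a directed path leads from $u$ to $v$. Almost surely, each wake-up has ancestors at every agent, and is an ancestor of all sufficiently late wake-ups.

The *view* of $v$ is the directed graph formed by $v$ and its ancestors, with the names of the agents kept and the dates erased. It is coded by countably many integers: number the wake-ups of each agent backwards and list their parents. The view of $(n,k)$ depends only on $(\xi^j)_{j<k}$, and can be defined even if $n\notin\xi^k$.

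Let $\mathbb P_n$ and $\mathbb E_n$ denote probability and expectation given $n\in\xi^0$. Suppose that a quantity $X(v)$ is attached to the wake-ups of $n$ by a time-invariant rule. Its conditional mean under $\mathbb P_n$ given the view of $(n,0)$ is a function of that view. We write $\widehat X(v)$ for this function evaluated at the view of $v$.

For a wake-up $v$ of $n$ and $m\in\mathcal N_n$, let $K_m(v)$ be the number of wake-ups of $m$ having $v$ as a parent. It counts how often $m$ reads the message written at $v$. Clearly $K_n(v)=1$. Every wake-up of $m$ has exactly one parent at $n$, so stationarity gives Kac's cycle formula $\mathbb E_nK_m=p_m/p_n$.

**Definition.** The sequence $(\xi^k)$ is *balanced on $G$* if, for all $n$ and all $m\sim n$,

$$\widehat K_m=p_m/p_n\qquad\mathbb P_n\text{-a.s.}\tag{4}$$

### C. The convergence criterion

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

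*(i) If $(\xi^k)$ is balanced on $G$, then every iteration (3) with $\operatorname{fix}\mathsf T\ne\emptyset$ converges a.s. to a random point of $\operatorname{fix}\mathsf T$, from any $z^0$.*

*(ii) Otherwise, for every $\eta\in(0,1)$, there are spaces $\mathcal H_{nm}$, strict contractions $\mathsf R_n$ with $\mathsf R_n(0)=0$, and a point $z^0$ such that (3) with $\eta_{nm}=\eta$ satisfies*

$$\liminf_k k^{-1}\log\|z^k\|>0\quad\text{a.s.}$$

Part (i) is proved in Appendix A, and part (ii) in Appendices B and C.

**Corollary 1.** *Let $\xi^k=\{X_k\}$, where $(X_k)$ is an irreducible Markov chain on $V$ with invariant law $p$ and any initial law. Then the conclusion of Theorem 1(i) holds. Moreover,*

$$\sum_{k\ge1}\mathbb E\,\frac{\|z^k-z^{k-1}\|^2}{p_{X_k}}\le c\,t_G\operatorname{dist}(z^0,\operatorname{fix}\mathsf T)^2,\tag{5}$$

*where $t_G$ is the largest mean commute time of the chain between two neighbors of $G$, and $c$ depends only on the smallest and largest relaxations.*

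*Proof.* The stationary chain is ergodic. At a wake-up of $n$, its future is independent of its past, so (4) holds. Every initial law is absolutely continuous with respect to $p$. The bound (5) is proved at the end of Appendix A. ∎

The chain may be periodic or nonreversible, and its transitions need not follow $G$. For the simple random walk on $G$, one has $t_G\le2|E|$ [14].

**Remark 1.** Any i.i.d. sequence of subsets is balanced. So is any sequence in which neighbors wake up alternately, since then $K_m=1$.

Random reshuffling, made stationary by a uniform shift, is not balanced. Indeed, suppose that $n$ sees that it has woken up twice with no wake-up of its neighbor $m$ in between. Then $m$ follows $n$ in the current round, and precedes it in the next round with probability $1/2$. Hence $\widehat K_m=3/2$, whereas $p_m/p_n=1$.

## III. Coordinate Descent for General Operators

We return to (1), where every block may read all the others. Set $\pi_n^k=\mathbb P(n\in\xi^k\mid\xi^j,\ j<k)$.

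**Theorem 2.** *Let $N\ge2$, let Assumption 2 hold, and fix $\eta\in(0,1)$. If*

$$\pi_1^0/p_1=\dots=\pi_N^0/p_N\quad\text{a.s.},\tag{6}$$

*then (1) converges a.s. to a fixed point for every nonexpansive $\mathsf T$ that has one. Otherwise, there are Euclidean blocks, a strict contraction $\mathsf T$ and a point $x^0$ such that $\liminf_k k^{-1}\log\|x^k\|>0$ a.s.*

The proof is in Appendix D. When the $\xi^k$ are singletons, the common value in (6) is $1$. Condition (6) then says exactly that the sequence is i.i.d.

The counterexamples can be realized within convex optimization. Recall that ADMM for minimizing a convex function $g$ on a subspace $\mathcal C$ is, in its Douglas–Rachford form, the relaxed iteration of

$$(2\operatorname{prox}_g-\mathsf I)(2\operatorname{proj}_{\mathcal C}-\mathsf I).\tag{7}$$

**Proposition 1.** *In Theorems 1 and 2, the divergent operator can be taken of the form (7), with $g$ strongly convex and $\nabla g$ Lipschitz. In Theorem 1, $g$ is a sum of private costs of the agents, and each constraint equates two variables held by the same agent or by two neighbors.*

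The proof is in Appendix E.

## IV. Distributed Optimization

### A. The DAPD algorithm

**Assumption 3.** On the Euclidean space $\mathcal X$, each $f_n$ is convex with an $L_n$-Lipschitz gradient, and each $g_n$ is proper, lower semicontinuous and convex. Problem (2) has a minimizer, and $\bigcap_n\operatorname{ri}\operatorname{dom}g_n\ne\emptyset$.

In DAPD [1], agent $n$ holds an estimate $x_n$ and a dual variable $\lambda_{nm}$ for each $m\sim n$. Given $\tau,\rho>0$, an active agent computes

$$\lambda_{nm}^+=\frac{\lambda_{nm}-\lambda_{mn}}2+\frac{x_n-x_m}{2\rho},$$

$$x_n^+=\operatorname{prox}_{\tau g_n/d_n}\Big[\Big(1-\frac\tau\rho\Big)x_n-\frac\tau{d_n}\nabla f_n(x_n)+\frac\tau{d_n}\sum_{m\sim n}\Big(\frac{x_m}\rho+\lambda_{mn}\Big)\Big],$$

and sends the results to its neighbors. We require

$$\tau^{-1}-\rho^{-1}>\frac{L_n}{2d_n}\quad\text{for all }n.\tag{8}$$

This is implied by the step size condition of [1].

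### B. DAPD as a message-passing iteration

**Lemma 1.** *Under Assumptions 1 and 3 and condition (8), DAPD is an iteration (3) in the variables $z_{nn}=x_n$ and $z_{nm}=x_n+\rho\lambda_{nm}$. Fixed points exist, and at each of them all the $x_n$ equal one minimizer of (2).*

*Proof.* The point $x_n^+$ depends only on $x_n$ and $(z_{mn})_{m\sim n}$, and

$$z_{nm}^+=\tfrac12z_{nm}+\tfrac12(2x_n^+-z_{mn}).$$

Set $s=2d_n(\rho/\tau-1)$, so that $\rho L_n<s$ by (8). Take $\eta_{nm}=1/2$ for $m\sim n$, and $\eta_{nn}=(2-\rho L_n/s)^{-1}\in[1/2,1)$. Give $\mathcal H_{nn}=\mathcal X$ the squared norm $s\eta_{nn}\|\cdot\|^2$. Then DAPD is (3) with

$$\mathsf R_n\big(x_n,(z_{mn})_{m\sim n}\big)=\Big(x_n+\frac{x_n^+-x_n}{\eta_{nn}},\ (2x_n^+-z_{mn})_{m\sim n}\Big).$$

To see that $\mathsf R_n$ is nonexpansive, take two inputs. Let $a$, $a^+$ and $b_m$ be the differences of $x_n$, $x_n^+$ and $z_{mn}$, and let $\bar b$ be the mean of the $b_m$. By cocoercivity, the inner product of the gradient difference with $a^+$ is at least $-L_n\|a^+-a\|^2/4$. The optimality condition of the proximity operator and the monotonicity of $\partial g_n$ then give

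$$2s\langle a^+-a,a^+\rangle+4d_n\langle a^+-\bar b,a^+\rangle-\rho L_n\|a^+-a\|^2\le0.$$

Expanding the squares shows that the left side is the squared distance between the outputs minus the squared distance between the inputs.

The fixed-point equations say that all $x_n$ equal some $x$, that $\lambda_{nm}=-\lambda_{mn}$, and that

$$-\sum_{m\sim n}\lambda_{nm}\in\nabla f_n(x)+\partial g_n(x).$$

Summing over $n$ shows that $x$ solves (2). Conversely, at a minimizer, the qualification condition provides subgradients of the $f_n+g_n$ with zero sum. On a connected graph, any family with zero sum is the divergence of an antisymmetric flow. ∎

### C. Convergence under dependent activations

Lemma 1, Theorem 1 and Corollary 1 together give the following result.

**Theorem 3.** *Suppose that Assumptions 1 and 3 and condition (8) hold. Let the active agent follow any irreducible Markov chain on $V$, or, more generally, let $(\xi^k)$ satisfy Assumption 2 and be balanced on $G$. From any initial point, the DAPD estimates $x_1^k,\dots,x_N^k$ converge a.s. to a common random minimizer of (2), and the dual variables converge as well. In the Markov case, (5) holds.*

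The agents need no knowledge of the transition matrix, the invariant law or the mixing time.

## V. Conclusions and Perspectives

Conditions (4) and (6) describe all admissible stationary ergodic activation sequences, for message passing and for general nonexpansive operators respectively. The gap between them shows that node-level algorithms tolerate much more dependence than the averaged-operator analysis can certify.

Our necessity results concern whole classes of iterations, including ADMM for linearly coupled costs. We do not claim that (4) is necessary for DAPD on the consensus problem (2) alone. The exact condition for that smaller class, and the effect of communication delays, are left open.

## Appendix

### A. Proof of Theorem 1(i)

**Lemma 2.** *Let $X\ge0$ be attached to the wake-ups of $n$. For wake-ups $u\prec v$ of agents $l$ and $n$, let $g(u,v)\ge0$ be a function of the view of $v$ with the vertex $u$ marked. Then, with $u=(l,0)$ and $v$ ranging over the wake-ups of $n$,*

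$$\mathbb E_l\sum_{v\succ u}g(u,v)X(v)=\mathbb E_l\sum_{v\succ u}g(u,v)\widehat X(v).$$

*Proof.* In each term, shift time so that $v=(n,0)$. The left side becomes $(p_n/p_l)\,\mathbb E_n[X(v)\sum_{u\prec v}g(u,v)]$. The inner sum is a function of the view of $v$, so $X$ can be replaced by $\widehat X$. ∎

**Step 1: reduction to marked views.** The value of a wake-up is the block of registers that it writes. It need not be a function of the view, because the view does not show the date $0$. We remove this difficulty as follows.

For a wake-up $o$ of agent 1 and $j\in\mathbb N^V$, define a run $(o,j)$. Among the wake-ups of agent $l$ that are $\preceq o$, all but the last $j_l$ receive the value $(z^0_{lm})_m$. Every other wake-up computes its value from its parents by (3).

The actual iteration is one of these runs, for a sufficiently late $o$. There are countably many runs. By stationarity, it therefore suffices to fix $j$, take $o=(1,0)$, and prove convergence under $\mathbb P_1$. The value of any $v\succ o$ is now a function of its *marked view*, that is, its view with $o$ marked.

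**Step 2: a maximal inequality.** Let $o'\succeq o$ be a wake-up of agent 1 such that the marked view of each wake-up decides whether it is $o'$. Let $z^\star\in\operatorname{fix}\mathsf T$ be a function of the marked view of $o'$.

For a wake-up $v$ of $n$, set

$$e_m(v)=\|z_{nm}(v)-z^\star_{nm}\|^2,\qquad e(v)=\sum_me_m(v),$$

and let $\Delta(v)=(\Delta_m(v))_m$ be the increment of its registers. Put $U=\{v:v\succ o'\}$. Let $B$ be the sum of $e(u)$ over the finitely many arrows $u\to v$ with $u\notin U$ and $v\in U$. We claim that, for all $\beta,R>0$,

$$\mathbb P_1\Big(B\le\beta,\ \sup_{v\in U}e(v)+\sum_{v\in U}\|\Delta(v)\|^2>2R\Big)\le\frac{C\beta}R,\tag{9}$$

where $C$ depends only on $N$, the $p_n$ and the relaxations.

Let $v\in U$ be a wake-up of $n$ with parents $u_m$, and set $\kappa_{nm}=(1-\eta_{nm})/\eta_{nm}$. The identity for the squared norm of a convex combination and the nonexpansiveness of $\mathsf R_n$ give

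$$\sum_m\Big[e_m(v)+\kappa_{nm}\big(e_m(v)-e_m(u_n)\big)+\frac{\kappa_{nm}}{\eta_{nm}}\|\Delta_m(v)\|^2\Big]\le\sum_me_n(u_m).\tag{10}$$

For an integer $t$, let $D_t$ be the set of $v\in U$ such that:

- at most $t$ elements of $U$ are $\preceq v$;
- the arrows ending at wake-ups $\preceq v$ contribute at most $\beta$ to $B$;
- $e(u)\le R$ for every $u\in U$ with $u\prec v$.

This set contains the ancestors in $U$ of each of its elements. By considering the last wake-up of each agent in $D_t$, we see that $|D_t|\le Nt$ and that the arrows entering $D_t$ contribute at most $N\beta$ to $B$. Also, $e$ is bounded on $D_t$ by a deterministic constant.

Divide (10) by $p_n$ and sum over $D_t$. The middle terms telescope along the wake-ups of each agent. On the right, $e_m(v)$ occurs at most $K_m(v)$ times, each time with weight $1/p_m$. Let $Q_t$ be the sum of $\sum_{v\in D_t}\|\Delta(v)\|^2$ and of the values of $e$ at the last wake-up of each agent in $D_t$. Writing $n(v)$ for the agent of $v$, we obtain constants $c,C'>0$ such that

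$$c\,Q_t\le C'\beta+\sum_{v\in D_t}\sum_me_m(v)\Big(\frac{K_m(v)}{p_m}-\frac1{p_{n(v)}}\Big).\tag{11}$$

The quantity $\mathbf 1_{v\in D_t}e_m(v)$ is a function of the marked view of $v$. By Lemma 2 and (4), the last sum has mean zero. Hence $\mathbb E_1Q_t\le C\beta$.

On the event in (9), we have $Q_t>R$ for all large $t$. Indeed, if some $v\in U$ has $e(v)>R$, then a minimal such $v$ eventually belongs to $D_t$, and it is the last wake-up of its agent there. If there is no such $v$, then $D_t$ increases to $U$. Fatou's lemma now gives (9).

**Step 3: convergence.** Apply (9) with $o'=o$ and a fixed $z^\star$. Since $B<\infty$, the run is a.s. bounded and its increments tend to zero.

For a wake-up $v=(1,t)$, let $y(v)$ be the point whose block $n$ is the value of the last wake-up of $n$ that is $\preceq v$. It is a function of the marked view. Let $L(v)$ be the least integer such that these $N$ wake-ups occur in $[t-L(v),t]$, and every agent has a wake-up $\succ v$ by time $t+L(v)$.

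Fix $\epsilon>0$. Call $v$ *calm* if the conditional probability of $L(v)>L$ given its view is at most $\epsilon$. Choose the integer $L$ so large that calm wake-ups with $L(v)\le L$ have positive probability. By ergodicity, there are infinitely many of them.

Along these wake-ups, $\mathsf Ty(v)-y(v)\to0$, because the increments vanish and every agent wakes up within $L$ steps. By boundedness, $\operatorname{dist}(y(v),\operatorname{fix}\mathsf T)\to0$ along them.

Fix $\delta>0$. Choose $i$ such that, with probability at least $1-\epsilon$, all increments from time $i-L$ on have norm at most $\delta$. Skip the first $i$ wake-ups of agent 1 after $o$. Let $o'$ be the first later calm wake-up with $\operatorname{dist}(y(o'),\operatorname{fix}\mathsf T)\le\delta$, and let $z^\star$ be the projection of $y(o')$ onto $\operatorname{fix}\mathsf T$. These choices are allowed in Step 2.

Lemma 2, with $g(o,v)=\mathbf 1_{v=o'}$, gives $\mathbb P_1(L(o')>L)\le\epsilon$. If $L(o')\le L$, every arrow entering $U$ ends within $L$ steps of $o'$. Thus $B\le C_L\delta^2$ with probability at least $1-2\epsilon$, for a constant $C_L$ independent of $\delta$. By (9),

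$$\mathbb P_1\Big(\limsup_{k,k'\to\infty}\|z^k-z^{k'}\|^2>8NR\Big)\le2\epsilon+\frac{CC_L\delta^2}R.$$

Let $\delta$, $\epsilon$ and $R$ tend to zero in this order. The run is a.s. a Cauchy sequence. Its limit is a fixed point, since a subsequence approaches $\operatorname{fix}\mathsf T$. ∎

**Proof of (5).** Divide (10) by $p_n$ and sum over the wake-ups in $[1,k]$ of the actual iteration. By the Markov property, the sum corresponding to the last term of (11) has mean zero.

The initial register $z^0_{nm}$ contributes with weight at most $\kappa_{nm}/p_n+H_{nm}/p_m$, where $H_{nm}$ is its mean number of readings. We have $H_{nn}=1$ and $1/p_n\le t_G$. For $m\sim n$, $H_{nm}$ is at most the mean number of visits to $m$ before hitting $n$, starting from $m$. This number equals $p_m$ times the commute time between $m$ and $n$ [14, Ch. 2]. Letting $k\to\infty$ gives (5). ∎

### B. Construction of divergent iterations

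Fix $\eta\in(0,1)$. In our construction, the agents average a slowly rotating complex number. Its phases serve as time stamps, from which the agents reconstruct their views. One agent then moves a little amplitude toward the outgoing register that its view predicts to be more influential. Rotating by an angle $\varepsilon$ costs $O(\varepsilon^2)$ per step, while the prediction gains an amount of order $\varepsilon$.

#### 1) Linear averaging

For $w\in\mathbb C^V$, let $\bar w_n$ be the mean of $w$ over $\mathcal N_n$. Let $\operatorname{osc}w$ be the largest distance between two entries of $w$. Consider

$$w_n^k=w_n^{k-1}+\eta\mathbf 1_{n\in\xi^k}(\bar w_n^{k-1}-w_n^{k-1}+f_n^k).\tag{12}$$

**Lemma 3.** *If $w^0=0$ and $|f_n^k|\le1$, then $\operatorname{osc}w^k\le C_0$ for every activation sequence, where $C_0$ depends only on $G$ and $\eta$.*

*Proof.* We use the seminorm $|w|_G^2=\sum_{\{n,m\}\in E}|w_n-w_m|^2$. Cut time into *epochs*, each ending as soon as every agent has woken up.

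First take $f=0$. A step with increment $\Delta$ decreases $|w|_G^2$ by at least $2(\eta^{-1}-1)\sum_n\nu_n|\Delta_n|^2$. Suppose that an epoch starts at $w$ with $|w|_G=1$, and that the total decrease during the epoch is $\delta^2$. We show that the state stays within $O(\delta)$ of $w$, by induction on the set $S$ of agents woken up so far.

At the first wake-up of each $n\in S$, the state was within $O(\delta)$ of $w$, and the increment was $O(\delta)$. Hence $\bar w_n-w_n=O(\delta)$ on $S$. So $w$ is within $O(\delta)$ of a vector $w'$ with $\bar w'_n=w'_n$ on $S$. Steps involving only agents of $S$ are nonexpansive and fix $w'$. This proves the claim until $S$ next grows, which happens at most $N$ times.

For $S=V$, the vector $w'$ is constant, so $\delta$ is bounded below. Every epoch thus contracts $|\cdot|_G$ by a fixed factor smaller than $1$.

It remains to bound the response to $f$ within one epoch, starting from zero. Some agent $l$ is inactive until the last step. Let $h_n$ be the mean hitting time of $l$ from $n$, for the walk that jumps uniformly in $\mathcal N_n$. Then $h_l=0$ and $h_n=\bar h_n+1$ for $n\ne l$. The inequalities $|w_n|\le h_n$ are therefore preserved until the last step, which increases the maximum modulus by at most $1$. Summing a geometric series over the epochs ends the proof. ∎

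On vectors indexed by registers, define the stochastic matrices $A_k$ by

$$(A_kw)_{nm}=w_{nm}+\eta\mathbf 1_{n\in\xi^k}\Big(\nu_n^{-1}\sum_{l\in\mathcal N_n}w_{ln}-w_{nm}\Big).$$

Their diagonals are positive and $G$ is connected, so a product over sufficiently many epochs has positive entries. By ergodicity, some finite activation word with a positive product recurs infinitely often in both directions of time. Hence the contraction coefficient of $A_k\cdots A_{j+1}$ for $\operatorname{osc}$ tends a.s. to zero, as $k\to\infty$ or as $j\to-\infty$. This has two consequences.

First, as $t\to\infty$, the rows of $A_t\cdots A_{k+1}$ converge to a common probability vector $\ell^k$. The sequence $(\ell^k)$ is stationary and satisfies

$$\ell^{k-1}=\ell^kA_k.\tag{13}$$

In particular, all entries of $\ell^k$ are positive.

Second, start (12) with $f=1$ from zero at time $-s$, and let $s\to\infty$. By Lemma 3, the solution converges, up to one common additive constant, to a process $(\theta^k)_{k\in\mathbb Z}$ with stationary differences. We identify $\theta$ with the register vector $\theta_{nm}=\theta_n$.

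The quantities $\alpha_n=1+\bar\theta_n-\theta_n$ obey

$$\alpha_n^k=(1-\eta\mathbf 1_{n\in\xi^k})\alpha_n^{k-1}+\frac\eta{\nu_n}\sum_{l\in\mathcal N_n\cap\xi^k}\alpha_l^{k-1},\qquad\sum_n\nu_n\alpha_n^k=\sum_n\nu_n.$$

They are nonnegative by construction. Positivity persists in time and spreads to the neighbors at each wake-up, so they are all positive. Thus **$\theta_n$ increases strictly at each wake-up of $n$**.

#### 2) Circuits

A *circuit* is a finite list of gates $j=1,\dots,J$. Gate $j$ is placed at an agent $n_j$ and holds a value $Y_j$. At step $k$, the *signals* of agent $n$ are

- the numbers $1+\bar\theta_n^{k-1}-\theta_l^{k-1}$ for $l\in\mathcal N_n$;
- the values $Y_j^{k-1}$ with $n_j\in\mathcal N_n$.

A *test* at $n$ is a smooth Lipschitz function $\varphi$ of these signals with values in $[-1,1]$. Its value at step $k$ is denoted by $\varphi^k$.

Gate $j$ has a parameter $b_j\in(0,1/(2N))$ and a test $\varphi_j$ at $n_j$ that involves only earlier gates. Its value is the bounded stationary process that changes only when $n_j\in\xi^k$, according to

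$$Y_j^k=\beta_jY_j^{k-1}+\eta\varphi_j^k,\qquad\beta_j=1-\eta+\eta b_j.\tag{14}$$

**Lemma 4.** *Every $[-1,1]$-valued measurable function of the view of $(n,0)$ is an $L^1(\mathbb P)$ limit of values $\varphi^0$ of tests at $n$ in suitable circuits.*

*Proof.* Let $\mathcal G_n^k$ be the completed $\sigma$-field generated by the signals of $n$ at step $k$, over all circuits. Finitely many circuits can be merged into one. Hence tests are dense among the $[-1,1]$-valued $\mathcal G_n^k$-measurable variables, and it suffices to show that the view is $\mathcal G_n^0$-measurable.

We first show that information can be forwarded. Let $(m,t)$ be the parent of $(n,0)$ at agent $m$. Let $X^0$ be $\mathcal G_m^0$-measurable, with time shifts $X^k$. We claim that $X^t$ is $\mathcal G_n^0$-measurable.

If $X$ is a test, a gate at $m$ provides $n$ with $\eta\sum_{i\ge0}\beta^iX^{t_i}$, where $t=t_0>t_1>\cdots$ are the past wake-up times of $m$. This holds for all $\beta$ in an interval. Analytic continuation to $\beta=0$ recovers $X^t$ measurably. The general case follows by truncation and a.s. limits.

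Now follow parents backwards from $(n,0)$ along a prescribed finite sequence of agents, arriving at $(l,s)$. We show by induction on the length that the *stamp* $\theta_l^s-\theta_n^{-1}$ is $\mathcal G_n^0$-measurable. For length one, it is a difference of two signals. If a longer path begins with $(m,t)$, then

$$\theta_l^s-\theta_n^{-1}=(\theta_l^s-\theta_m^{t-1})-\eta\alpha_m^{t-1}+(\theta_m^{-1}-\theta_n^{-1}),$$

and the first two terms can be forwarded by $m$.

By strict monotonicity, two paths end at the same wake-up exactly when they end at the same agent with the same stamp. The stamps therefore determine the view. ∎

#### 3) The maps

Take a circuit, an agent $n_*$, and a further test $\varphi_{J+1}$ at $n_*$. Take numbers $a_{nm}\in[-1,1]$ that vanish for $n\ne n_*$ and satisfy $\sum_ma_{n_*m}=0$. For $\varepsilon>0$, set $\zeta=(1-\mathrm i\varepsilon)^{-1}$, so that $|\zeta|^2+|1-\zeta|^2=1$. We regard $\mathbb C$ as $\mathbb R^2$.

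The register $z_{nm}$ consists of a *carrier* $c_{nm}\in\mathbb C$ and one coordinate $y_j\in\mathbb C$ for each gate at $n$. From its inputs, agent $n$ forms

$$\bar c=\nu_n^{-1}\sum_lc_{ln},\qquad r_l=\zeta\bar c-c_{ln},\qquad\omega=\nu_n^{-1}\sum_lr_l=(\zeta-1)\bar c.$$

Let $q$ be the vector of the $r_l$ and of the gate coordinates that $n$ reads.

Set $\Lambda=9C_0+12$. Let $\chi$ be a smooth, compactly supported function with values in $[0,1]$, equal to $1$ when all coordinates have modulus at most $\Lambda+3$. For gains $\delta_1,\dots,\delta_{J+1}\in(0,1]$, define

$$\Phi_j(q)=\omega\,\chi(q/\omega)\,\varphi_j\Big(\big(\operatorname{Re}\tfrac{r_l}\omega\big)_l,\ \big(\operatorname{Re}\tfrac{y_{j'}}{\delta_{j'}\omega}\big)_{j'<j}\Big),$$

with $\Phi_j=0$ if $\omega=0$. This function is positively homogeneous of degree one and smooth away from the origin. It is therefore Lipschitz, with a constant that depends on $\delta_1,\dots,\delta_{j-1}$ but not on $\varepsilon$.

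The output of $\mathsf R_n$ toward $m$ has carrier and gate coordinates

$$\zeta\bar c-\mathrm i\,\delta_{J+1}a_{nm}\Phi_{J+1}(q),\qquad b_jy_j+\delta_j\Phi_j(q)\quad(n_j=n).\tag{15}$$

We have $\nu_n|\zeta\bar c|^2+\|r\|^2=\sum_l|c_{ln}|^2$. The vector $(a_{nm})_m$ is orthogonal to the constants, and $2\nu_nb_j^2\le1/4$. Choosing $\delta_1,\dots,\delta_{J+1}$ successively small, independently of $\varepsilon$, therefore gives

$$\|\mathsf R_nx-\mathsf R_nx'\|^2\le\|x-x'\|^2-\tfrac12\|q-q'\|^2$$

for all inputs $x,x'$. The linear map $x\mapsto q$ is injective, so $\mathsf R_n$ is a strict contraction. Also $\mathsf R_n(0)=0$.

#### 4) Growth of the iterates

**Lemma 5.** *Suppose that*

$$\Gamma=\mathbb E\Big[\varphi_{J+1}^0\sum_{n,m}\mathbf 1_{n\in\xi^0}\,\ell^0_{nm}a_{nm}\Big]>0.\tag{16}$$

*For small $\varepsilon$, the iteration started from $c=1$, $y=0$ satisfies $\liminf_k k^{-1}\log\|z^k\|>0$ a.s.*

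*Proof.* All $O(\cdot)$ terms below are uniform in $k$ and in the activation sequence. Let $\tilde\varphi_j^k=\Phi_j/\omega\in[-1,1]$ be the actual value at step $k$. Let $w=\log c$, with the branch followed continuously from $w^0=0$.

*A priori bounds.* As long as $\operatorname{osc}w^{k-1}\le\Lambda\varepsilon$, a Taylor expansion gives

$$w^k_{nm}=(A_kw^{k-1})_{nm}+\eta\mathbf 1_{n\in\xi^k}\big(\mathrm i\varepsilon+\varepsilon\delta_{J+1}a_{nm}\tilde\varphi^k_{J+1}+O(\varepsilon^2)\big).\tag{17}$$

For small $\varepsilon$, the last parenthesis has modulus at most $3\varepsilon$. Hence $|w_{nm}-w_{nn}|\le6\varepsilon$, and $(w_{nn})_n$ obeys (12) with forcing at most $9\varepsilon$. Lemma 3 yields $\operatorname{osc}w^k\le\Lambda\varepsilon$. By induction, (17) holds at all times.

Put $\tilde\theta=\operatorname{Im}w/\varepsilon$. At agent $n$, we have $|r_l/\omega|\le\Lambda+2$ and

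$$\operatorname{Re}(r_l/\omega)=1+\nu_n^{-1}\sum_{l'}\tilde\theta_{l'n}-\tilde\theta_{ln}+O(\varepsilon).\tag{18}$$

All copies of $y_j$ remain equal. The ratio $\tilde Y_j=y_j/(\mathrm i\varepsilon\delta_jc_{n_jn_j})$ changes only at wake-ups of $n_j$, where

$$\tilde Y_j^k=(\beta_j+O(\varepsilon))\tilde Y_j^{k-1}+\eta\tilde\varphi_j^k+O(\varepsilon).$$

Thus $|\tilde Y_j|\le2$, and $y_j/(\delta_j\omega)=\tilde Y_j+O(\varepsilon)$ at every reader. In particular, the cutoff $\chi$ always equals $1$.

*Comparison with the circuit.* Call a sequence of errors *negligible* if the upper limit of the Cesàro means of their moduli is a.s. bounded by a deterministic quantity tending to zero with $\varepsilon$.

Let $\sigma_{k,s}$ be the contraction coefficient of $A_k\cdots A_{k-s+1}$. The imaginary part of (17) gives, for $k\ge s$,

$$\operatorname{osc}(\tilde\theta^k-\theta^k)\le C(\sigma_{k,s}+s\varepsilon).$$

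Since $\mathbb E\sigma_{0,s}\to0$ as $s\to\infty$, the ergodic theorem shows that this error is negligible. By (18), so are the errors in the phase signals.

Next, let $N_{k,s}$ count the wake-ups of $n_j$ in $(k-s,k]$. Comparison with (14) gives

$$|\tilde Y_j^k-Y_j^k|\le C\beta_j^{N_{k,s}}+C\sum_{k-s<t\le k}\big(|\tilde\varphi_j^t-\varphi_j^t|+\varepsilon\big).$$

Here $\mathbb E\beta_j^{N_{0,s}}\to0$ as $s\to\infty$, and the tests are Lipschitz. Induction on $j$ shows that all the errors $\tilde Y_j-Y_j$ and $\tilde\varphi_j-\varphi_j$ are negligible, including $\tilde\varphi_{J+1}-\varphi_{J+1}$.

*Growth.* By (13) and the real part of (17),

$$\ell^k\operatorname{Re}w^k-\ell^{k-1}\operatorname{Re}w^{k-1}=\varepsilon\eta\delta_{J+1}\tilde\varphi_{J+1}^k\sum_{n,m}\mathbf 1_{n\in\xi^k}\ell^k_{nm}a_{nm}+O(\varepsilon^2).$$

Since $\log\|z^k\|\ge\ell^k\operatorname{Re}w^k$, the ergodic theorem gives

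$$\liminf_kk^{-1}\log\|z^k\|\ge\varepsilon\eta\delta_{J+1}(\Gamma-o(1))-O(\varepsilon^2).$$

The right side is positive for small $\varepsilon$. ∎

### C. Proof of Theorem 1(ii)

Suppose that no divergent example exists for the given $\eta$. We prove (4).

By Lemma 5, applied to $\varphi_{J+1}$ and to $-\varphi_{J+1}$, we always have $\Gamma=0$. For a wake-up $v=(n,k)$, write $\ell_m(v)=\ell^k_{nm}$, and let $\bar\ell(v)$ be the mean of these numbers over $m\in\mathcal N_n$. Take $a_{nm}=1$, $a_{nn}=-1$, and all other entries zero. Lemma 4 then shows that $\ell_m$ and $\ell_n$ have the same conditional mean given the view. Denote it by $M(v)$. It is also the conditional mean of $\bar\ell$.

Let $v^+$ be the next wake-up of $n$. Applying (13) between $v$ and $v^+$ yields

$$\ell_m(v)=(1-\eta)\ell_m(v^+)+\eta\sum_{v'}\bar\ell(v'),$$

where $v'$ ranges over the $K_m(v)$ wake-ups of $m$ having $v$ as a parent. The view of a parent is a function of the view of its child. Lemma 2 therefore gives

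$$M(v)=\mathbb E_n\Big[(1-\eta)M(v^+)+\eta\sum_{v'}M(v')\ \Big|\ \text{view of }v\Big].\tag{19}$$

For $m=n$, this says that $M(v)$ is the conditional mean of $M(v^+)$. The shift from $v$ to $v^+$ preserves $\mathbb P_n$, so these two bounded variables have the same second moment. They are thus a.s. equal. This shift is also ergodic, being the first-return map of an ergodic system. Hence $M$ equals a constant $M_n$ at the wake-ups of $n$. Since $\ell^k$ is positive, $M_n>0$.

For $m\sim n$, equation (19) now reads $M_n=M_m\widehat K_m$. So $\widehat K_m$ is constant, and it equals its mean $p_m/p_n$. ∎

### D. Proof of Theorem 2

Assume (6). The common ratio is at least $1/N$, because $\xi^k$ is nonempty. For a fixed point $x^\star$, set $W_k=\sum_np_n^{-1}\|x_n^k-x_n^\star\|^2$. Then

$$\mathbb E[W_k\mid\xi^j,\ j<k]\le W_{k-1}-\frac{\eta(1-\eta)}N\|\mathsf Tx^{k-1}-x^{k-1}\|^2.$$

We conclude as in [1, Th. 3]. Almost surely, the residual tends to zero and $W_k$ converges for all $x^\star$ in a countable dense subset of $\operatorname{fix}\mathsf T$, hence for all fixed points. Any cluster point is then a fixed point and is the limit.

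For the converse, use Appendix B on the complete graph, keeping a single register per agent. All agents then read the same vector $q$. Define $\mathsf T_n$ by (15), with $a_{nm}$ replaced by $a_n$, where $\sum_na_n=0$. The same estimate shows that $\mathsf T$ is a strict contraction. Lemma 5 holds with the same proof, $A_k$ being now the linear part of (12).

On the complete graph, two wake-ups are comparable unless they are simultaneous. The view of $(n,0)$ therefore generates $\mathcal F_{-1}$, where $\mathcal F_k=\sigma(\xi^j:j\le k)$. If no divergent example exists, Lemmas 4 and 5 imply that

$$\mathbb E[\mathbf 1_{n\in\xi^0}\ell_n^0\mid\mathcal F_{-1}]\quad\text{does not depend on }n.\tag{20}$$

Equation (13) reads

$$\ell_n^{-1}=\ell_n^0-\eta\mathbf 1_{n\in\xi^0}\ell_n^0+\frac\eta N\sum_{l\in\xi^0}\ell_l^0.$$

By (20), $\mathbb E[\ell_n^k\mid\mathcal F_k]$ is a bounded stationary martingale. Its increments have zero variance, so by ergodicity it is a constant $M_n>0$. Then (20) says that $M_n\pi_n^0$ does not depend on $n$. Neither does its mean $M_np_n$. Dividing the two gives (6). ∎

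### E. Proof of Proposition 1

Each map $\mathsf R$ constructed above, either $\mathsf R_n$ or the operator of Appendix D, has the form

$$\mathsf Rx=\mathsf Lx+\sum_j\delta_j\Phi_j(q)\,h_j.$$

Here $\mathsf L$ is a linear strict contraction. Each fixed vector $h_j$ either lies in the gate coordinates or is a carrier vector with zero sum. For $x'$ in the output space, set $s_j=h_j^*x'$.

On the carriers, $\mathsf L$ is $\zeta$ times the projection onto the constants. On the gate coordinates, its squared norm is at most $1/8$. Consequently,

$$\begin{aligned}Q_\pm(x,x')&:=\|x\|^2+\|x'\|^2\pm2\operatorname{Re}\langle x',\mathsf Lx\rangle\\&\ge\max\big(\|x\|^2-\|\mathsf Lx\|^2,\ \|x'\|^2-\|\mathsf L^*x'\|^2\big)\ge c\,(\|q\|^2+\|s\|^2),\end{aligned}$$

with $c>0$ independent of $\varepsilon$ and of the gains. Both forms $Q_\pm$ are positive definite.

Let $\chi_1$ be smooth, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. The function

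$$\psi_j(q,s_j)=\operatorname{Re}\big(\bar s_j\Phi_j(q)\big)\,\chi_1\big(|s_j|^2/\|q\|^2\big),$$

extended by zero at $q=0$, is positively homogeneous of degree two and smooth away from the origin. Its gradient is thus Lipschitz. Set

$$\Psi(x,x')=\operatorname{Re}\langle x',\mathsf Lx\rangle+\sum_j\delta_j\psi_j(q,s_j).$$

Choose the gains successively so small that the gradient of $\sum_j\delta_j\psi_j$ is $c/2$-Lipschitz in $(q,s)$. This choice is again independent of $\varepsilon$. Both functions $\frac12\|\cdot\|^2\pm\Psi$ are then strongly convex. It follows that

$$g=\big(\tfrac14\|\cdot\|^2+\tfrac12\Psi\big)^*-\tfrac12\|\cdot\|^2$$

is strongly convex with a Lipschitz gradient, and that $2\operatorname{prox}_g-\mathsf I=\nabla\Psi$. Moreover,

$$\nabla\Psi(x,0)=(0,\mathsf Rx).$$

Now duplicate every register into an input copy, held by its reader, and an output copy, held by its writer. In Theorem 2, both copies of $x_n$ belong to block $n$. Let $\mathcal C$ be the subspace on which the copies agree, so that $2\operatorname{proj}_{\mathcal C}-\mathsf I$ exchanges them. Take as objective the function $g$ above, summed over the agents in the case of Theorem 1.

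The operator (7) then maps $(0,z)$ to $(0,\mathsf Tz)$. Started from $(0,z^0)$, its coordinate iteration reproduces the divergent trajectory. ∎
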